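\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sp}{\mathcal S}
\newcommand{\VV}{\mathcal V}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\begin{document}

\title[Spectrum of the Cauchy $\beta$-ensemble diffusions]{The spectrum of the Cauchy $\beta$-ensemble diffusions and a sharp weighted Poincar\'e inequality for the $\Sine$ process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spectral gap; Weighted Poincar\'e inequality; Cauchy $\beta$-ensemble; $\Sine$ process.}

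\begin{abstract}
We determine the spectrum, on symmetric functions, of the diffusion with weight $1+x^2$ that is reversible for the Cauchy (or Hua--Pickrell) $\beta$-ensemble. The result holds for every number of particles, every $\beta>0$ and all admissible parameters. The spectrum consists of a half-line and finitely many explicit eigenvalues. In particular, the optimal constant in the weighted Poincar\'e inequality is that of a single Cauchy variable with the same tail exponent. We deduce the inequality $\Var F\le 4\,\ee\sum_y y^2(\partial_yF)^2$ for smooth cylinder functions of the $\Sine$ process, with a constant that is optimal for every $\beta>0$. We also obtain the optimal weighted constant for real symmetric and Hermitian Cauchy matrices. The main tool is a coupling, valid for all $\beta>0$, under which the characteristic polynomial of the particles depends affinely on a rank-one perturbation of the initial condition.
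\end{abstract}

\maketitle

\section{Introduction}

A probability measure $\mu$ on $\rr^N$ satisfies a weighted Poincar\'e inequality, with constant $\lambda>0$ and weight $1+x^2$ in each coordinate, if
\begin{equation}\label{eq:wp}
\lambda\Var_\mu(f)\le\int\Gamma(f)\,d\mu,\qquad \Gamma(f):=\sum_{i=1}^N(1+x_i^2)(\partial_if)^2,
\end{equation}
for all smooth compactly supported $f$. Inequalities of this kind replace the classical one when $\mu$ has polynomial tails, see \cite{BLe}. The model case is the generalized Cauchy distribution on the line, with density proportional to $(1+x^2)^{-\rho-1/2}$, $\rho>0$. Bonnefont, Joulin and Ma \cite[Theorem 3.1]{BJM} showed that its optimal constant is
\begin{equation}\label{eq:Lambda}
\Lambda(\rho):=\max_{0<q\le1}q(2\rho-q)=
\begin{cases}2\rho-1&\text{if }\rho>1,\\ \rho^2&\text{if }0<\rho\le1.\end{cases}
\end{equation}
Their lower bound comes from the Chen--Wang formula \cite{CW,BJ}. By tensorization, the same constant is optimal for $N$ independent Cauchy variables.

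Here we let the variables interact. Given $\beta>0$, $\rho>0$ and $c\in\rr$, the Cauchy $\beta$-ensemble is the probability measure
\begin{equation}\label{eq:mu}
\mu(dx)=\frac1Z\,e^{\beta W(x)}\prod_{i=1}^N\frac{e^{c\arctan x_i}\,dx_i}{(1+x_i^2)^{\rho+1/2}},
\end{equation}
where
$$
W(x):=\sum_{i<j}\log\frac{|x_i-x_j|}{\sqrt{(1+x_i^2)(1+x_j^2)}}\le0 .
$$
The substitution $x_i=\cot(\theta_i/2)$ turns $\mu$ into the circular Jacobi ensemble, and into Dyson's circular $\beta$-ensemble when $\rho=1/2$ and $c=0$, cf. \cite{For}. The particles are unlabelled, so all functions of $x$ are taken symmetric. The diffusion operator attached to \eqref{eq:wp} is
\begin{equation}\label{eq:L}
\LL=\sum_{i}(1+x_i^2)\partial_i^2+\sum_ib_i\partial_i,\qquad
b_i=c-(2\rho-1)x_i+\beta\sum_{j\ne i}\frac{1+x_ix_j}{x_i-x_j}.
\end{equation}
It satisfies $-\int f\LL f\,d\mu=\int\Gamma(f)\,d\mu$ for symmetric $f\in\CC_0^\infty(\rr^N)$. We keep the notation $\LL$ for its Friedrichs extension in the space $L^2_{\rm sym}(\mu)$ of symmetric functions. The best constant in \eqref{eq:wp} for symmetric $f$ is then the spectral gap $\lambda_1(-\LL)$.

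Let us recall what is known. The spectral analysis of the one-particle operator goes back to Wong \cite{Wong}. The spherically symmetric Cauchy measures on $\rr^N$ are treated in \cite{DM,BDGV,Hug}. For $\beta=2$, the operator $\LL$ generates the Hua--Pickrell diffusion of Assiotis \cite{A1}, which is a Doob transform of independent particles, so that its spectrum can be read from the case $N=1$. No such reduction is available for general $\beta$. The operator is then of Calogero--Sutherland type and its polynomial eigenfunctions are known \cite{HL}, but only finitely many of them are square integrable. Plancherel formulas for the related Heckman--Opdam operators, as in \cite{HOS}, concern particles on a half-line.

On the side of functional inequalities, optimal Poincar\'e constants were found in \cite{CL} for the Hermite $\beta$-ensembles and in \cite{Ch} for the complex Ginibre ensemble. For infinite systems, see \cite{Su1} for a curvature bound for $\Sine$ and \cite{Su2} for the Ginibre dynamics. The argument of \cite{CL} rests on convexity, and it has a counterpart here. If $\rho>1/2$, the law of the ordered angles $\theta_i\in(0,2\pi)$ is log-concave and the Brascamp--Lieb inequality \cite{BL} gives $\lambda_1(-\LL)\ge2\rho-1$. This bound turns out not to be sharp for $\rho<1$, and it gives nothing for the circular ensemble.

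We show that $\lambda_1(-\LL)=\Lambda(\rho)$ in all cases, and we identify the whole spectrum as a set. The idea is easily seen for $N=1$. The diffusion can be realized by a linear stochastic equation, so that its position at time $t$ is an affine function of the starting point. The slope $m_t$ satisfies $\ee\, m_t^q=e^{-q(2\rho-q)t}$, and this controls derivatives of every order of the semigroup. For $\beta=2$ there is a similar flow on matrices, which underlies the matrix Bougerol identity of \cite{A2}. Our main step is to construct, for every $\beta>0$, the analogue of this flow along a line of rank-one perturbations. We work with the coefficients of the characteristic polynomial, as Graczyk and Ma{\l}ecki do in \cite{GM}, and we obtain existence from the positive maximum principle, as in the theory of polynomial diffusions \cite{FL}.

The paper is organized in the following way. In Section \ref{sect:ens} we construct the coupling and compute the spectrum. Section \ref{sect:sine} treats the limit $N\to\infty$ of the circular ensemble and gives a sharp weighted Poincar\'e inequality for cylinder functions of $\Sine$. In Section \ref{sect:mat} we show that $\Lambda(\rho)$ remains optimal for real symmetric and Hermitian Cauchy matrices, for functions that may also depend on the eigenvectors.

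\section{Spectrum and weighted Poincar\'e inequalities for the Cauchy $\beta$-ensembles}
\label{sect:ens}

By a partition we mean a sequence of integers $\kappa_1\ge\dots\ge\kappa_N\ge0$. We set
$$
E(\kappa):=\sum_{j=1}^N\kappa_j\big(2\rho+\beta(j-1)-\kappa_j\big).
$$
Let $\VV$ be the space of symmetric polynomials whose degree in each variable is strictly less than $\rho$.

\begin{thm}\label{thm:main}
Let $N\ge1$, $\beta>0$, $\rho>0$ and $c\in\rr$. The operator $-\LL$ on $L^2_{\rm sym}(\mu)$ has the following properties.
\begin{itemize}
\item[$(i)$] The space $\VV$ is contained in its domain and is invariant. The eigenvalues on $\VV$, counted with multiplicity, are the numbers $E(\kappa)$ with $\kappa_1<\rho$.
\item[$(ii)$] Its spectrum on the orthogonal complement of $\VV$ is exactly $[\rho^2,\infty)$.
\item[$(iii)$] Its spectral gap is $\lambda_1(-\LL)=\Lambda(\rho)$.
\end{itemize}
In particular, $\Lambda(\rho)$ is the best constant such that \eqref{eq:wp} holds for all smooth symmetric $f\in L^2(\mu)$. For functions orthogonal to $\VV$, the best constant is $\rho^2$.
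\end{thm}

The proof occupies the rest of this section.

\subsection{The dynamics of the characteristic polynomial}

We identify the monic real polynomials of degree $N$ with $\rr^N$ through their coefficients. Directions in this affine space are polynomials of degree at most $N-1$. Let $\HH$ be the closed subset of real-rooted polynomials. Its interior $\Omega$ consists of those with simple roots, and is diffeomorphic to $\{x_1<\dots<x_N\}$. For $x\in\rr^N$, write
$$
P(z)=\prod_l(z-x_l),\qquad R_i(z)=\prod_{l\ne i}(z-x_l),\qquad R_{ij}(z)=\prod_{l\ne i,j}(z-x_l).
$$
Then $\partial_iP=-R_i$, $\partial_i^2P=0$, and
\begin{equation}\label{eq:R}
R_i-R_j=(x_i-x_j)R_{ij},\qquad x_iR_i-x_jR_j=(x_i-x_j)\,zR_{ij}.
\end{equation}
By Glaeser's theorem \cite{Gl}, the smooth symmetric functions of $x$ are exactly the smooth functions of $P$. We use both descriptions.

From \eqref{eq:R} and the identities $x_iR_i=zR_i-P$ and $x_ix_jR_{ij}=z^2R_{ij}-z(R_i+R_j)+P$, we get $\LL P=b\cdot\nabla_xP=AP$, where $A$ is the linear map
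$$
AP=-cP'+(2\rho-1)(zP'-NP)-\frac\beta2\Big((1+z^2)P''-2(N-1)zP'+N(N-1)P\Big).
$$
By the chain rule,
\begin{equation}\label{eq:Lcoef}
\LL f=\langle K(P),D^2f\rangle+Df[AP],\qquad K(P):=\sum_i(1+x_i^2)\,R_i\otimes R_i .
\end{equation}
We view tensors as polynomials in two variables $z,\zeta$. Interpolating $1+x^2$ at $x=z$ and $x=\zeta$ gives
$$
K(P)(z,\zeta)=NP(z)P(\zeta)+\frac{(1+z^2)P'(z)P(\zeta)-(1+\zeta^2)P(z)P'(\zeta)}{\zeta-z}.
$$
Thus $K$ is the restriction of a homogeneous quadratic map on the polynomials of degree at most $N$, which we still denote by $K$.

Fix $\chi\in\CC_0^\infty(\rr^N)$ equal to $1$ near the origin, and let $\chi_n$ be $\chi$ evaluated at the coefficient vector divided by $n$. Since $A$ is linear and $K$ is quadratic,
\begin{equation}\label{eq:cut}
\chi_n\to1,\qquad \LL\chi_n\to0,\qquad\Gamma(\chi_n)\to0\qquad\text{boundedly and pointwise.}
\end{equation}
Hence the Dirichlet form is conservative, and its domain contains every smooth symmetric $f\in L^2(\mu)$ of finite energy.

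Call \emph{$\LL$-diffusion} any continuous $\HH$-valued semimartingale $\bP_t$ with drift $A\bP_t\,dt$ and quadratic covariation $2K(\bP_t)\,dt$. This definition allows collisions of particles.

\begin{lem}\label{lem:uniq}
The law of an $\LL$-diffusion is determined by its starting point. For $f\in\CC_0^\infty$ and $t\ge0$, we have $e^{t\LL}f(P)=\ee_Pf(\bP_t)$ for almost every $P\in\HH$.
\end{lem}

\begin{proof}
Put $x_i=\sinh u_i$. Then $\Gamma(f)=|\nabla_uf|^2$ and $\mu$ has density $e^{2U}\prod_{i<j}|u_i-u_j|^\beta$, where $U$ is smooth and symmetric with bounded gradient. This follows from
$$
\frac{\sinh u_i-\sinh u_j}{u_i-u_j}=\cosh\frac{u_i+u_j}2\cdot\frac{\sinh((u_i-u_j)/2)}{(u_i-u_j)/2}.
$$
Therefore $\LL=\mathcal D+2\nabla U\cdot\nabla$, with
$$
\mathcal D=\Delta_u+\beta\sum_{i<j}\frac{\partial_{u_i}-\partial_{u_j}}{u_i-u_j}.
$$
For an $\LL$-diffusion, It\^o's formula and Novikov's criterion show that
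$$
\exp\Big(U(\bP_0)-U(\bP_t)+\int_0^t\big(\LL U-\Gamma(U)\big)(\bP_r)\,dr\Big)
$$
is a martingale. It is a positive functional of the path. By Girsanov's theorem, using it as a density on $[0,T]$ produces a solution of the martingale problem for $\mathcal D$ on smooth symmetric functions. So it suffices to prove uniqueness for $\mathcal D$.

For such a solution, $|u|^2$ is a squared Bessel process up to a linear change of time. Its supremum on $[0,T]$ has all moments, and at a fixed time it has an exponential moment. The operator $\mathcal D$ preserves symmetric polynomials and lowers their degree by $2$. By induction on the degree, their expectations at time $t$ are determined by the starting point. These expectations give all moments of the symmetrized law of $u$, and they determine this law because of its Gaussian tails. Uniqueness of the one-dimensional marginals for all starting points implies uniqueness in law \cite[Theorem 4.4.2]{EK}.

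Finally, the Dirichlet form on $\HH$ is regular, strongly local and conservative. Its diffusion \cite{FOT} solves the martingale problem for $(\LL,\CC_0^\infty)$ from almost every starting point. It is thus an $\LL$-diffusion, which gives the second assertion.
\end{proof}

\subsection{A coupling along rank-one perturbations}

For $x\in\rr^N$ and $w\in[0,\infty)^N$, set
$$
\Pi(x,w):=(P,Q),\qquad Q:=\sum_iw_iR_i=-w\cdot\nabla_xP .
$$
Let $m(Q)=\sum_iw_i$ be the coefficient of $z^{N-1}$ in $Q$. The map $\Pi$ is proper, so its image $\Sp$ is closed. With $v_i=\sqrt{w_i}$, we have for every $\tau\in\rr$
\begin{equation}\label{eq:rank}
P^\tau:=P-\tau Q=\det(z-X^\tau),\qquad X^\tau:=\diag(x)+\tau vv^T .
\end{equation}
The whole line $(P^\tau)_{\tau\in\rr}$ therefore lies in $\HH$. The next result says that it can be evolved so that it remains a line.

\begin{prop}\label{prop:coupling}
Let $(P,Q)\in\Sp$ with $m(Q)=1$. There is a continuous $\Sp$-valued process $(\bP_t,\bQ_t)$ starting from $(P,Q)$ such that $\bP_t-\tau\bQ_t$ is an $\LL$-diffusion for every $\tau\in\rr$. Moreover $m_t:=m(\bQ_t)$ is positive and
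\begin{equation}\label{eq:mom}
\ee\, m_t^q=e^{-q(2\rho-q)t},\qquad q\in\rr .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the covariance.} Given $(x,w)$, consider the vectors
\begin{equation}\label{eq:vectors}
\begin{gathered}
\partial_{x_i}\Pi,\qquad (x_i\partial_{x_i}+w_i\partial_{w_i})\Pi\qquad(1\le i\le N),\\
\sqrt{2w_iw_j}\,(0,R_{ij}),\qquad\sqrt{2w_iw_j}\,(0,zR_{ij})\qquad(i<j).
\end{gathered}
\end{equation}
Let $\widehat K$ be the sum of their tensor squares. We claim that, for every $\tau$,
\begin{equation}\label{eq:key}
\text{the image of $\widehat K$ under $(P,Q)\mapsto P-\tau Q$ is }K(P^\tau).
\end{equation}

Let $C(z)$ be the adjugate matrix of $z-X^\tau$. Diagonalizing $X^\tau$ shows that
$$
K(P^\tau)(z,\zeta)=\tr\big(C(z)C(\zeta)\big)+\tr\big(X^\tau C(z)\,X^\tau C(\zeta)\big).
$$
We expand both traces in the canonical basis, using $X^\tau C(z)=zC(z)-P^\tau(z)I$. On the diagonal, $C_{ii}=-\partial_{x_i}P^\tau$. Since $P^\tau$ is a linear form in the pair $(z-x_i,w_i)$, we have $P^\tau=(z-x_i)C_{ii}+w_i\partial_{w_i}P^\tau$, that is,
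$$
zC_{ii}-P^\tau=-(x_i\partial_{x_i}+w_i\partial_{w_i})P^\tau .
$$
Off the diagonal, the Sherman--Morrison formula gives $C_{ij}=\tau v_iv_jR_{ij}$. Hence
\begin{align*}
K(P^\tau)={}&\sum_i(\partial_{x_i}P^\tau)^{\otimes2}+\sum_i\big((x_i\partial_{x_i}+w_i\partial_{w_i})P^\tau\big)^{\otimes2}\\
&+2\tau^2\sum_{i<j}w_iw_j\big(R_{ij}^{\otimes2}+(zR_{ij})^{\otimes2}\big),
\end{align*}
which is \eqref{eq:key}.

We next check that $\widehat K$ is a continuous function of $(P,Q)\in\Sp$. Comparing powers of $\tau$ in \eqref{eq:key}, its diagonal blocks are $K(P)$ and $K(Q)$. The mixed block is a polynomial in $(x,w)$, linear in $w$ and invariant under simultaneous permutations of $x$ and $w$. In this block the coefficients of $w_i$ and $w_j$ therefore agree when $x_i=x_j$. Two preimages of a point of $\Sp$ differ only by a permutation and by a redistribution of the weights among equal $x_i$'s. So $\widehat K$ is constant on the fibres of the proper map $\Pi$, and it defines a continuous function on $\Sp$. Being nonnegative with quadratic diagonal blocks, it has at most quadratic growth.

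\smallskip
\emph{Step 2: the drift.} We show that $(P,Q)\mapsto(e^{tA}P,e^{tA}Q)$ maps $\Sp$ into itself for $t\ge0$. As $\Sp$ is closed, we may assume that the $x_i$ are distinct. Solve $\dot x=b(x)$. As long as the solution exists, its polynomial is $e^{tA}P$, so it cannot escape to infinity in finite time. Moreover
$$
b_i=c-(2\rho-1)x_i+\beta(1+x_i^2)\partial_iW,
$$
and the derivative of $W$ along the field $(c-(2\rho-1)x_i)_i$ is bounded. Hence $\frac d{dt}W(x(t))$ is bounded below. Since $|x_i-x_j|\ge e^{W(x)}$, no collision occurs and the solution exists for all $t\ge0$.

Let $w(t)$ solve the linearized equation $\dot w=Db(x(t))w$. For $j\ne i$,
$$
\partial_jb_i=\beta\,\frac{1+x_i^2}{(x_i-x_j)^2}>0,
$$
so $w(t)$ stays in $[0,\infty)^N$. Differentiating with respect to the initial point gives $\Pi(x(t),w(t))=(e^{tA}P,e^{tA}Q)$, as required.

\smallskip
\emph{Step 3: the maximum principle.} For smooth compactly supported functions $g$ of $(P,Q)$, define on $\Sp$
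$$
\mathcal Gg:=\langle\widehat K,D^2g\rangle+Dg[(AP,AQ)].
$$
Suppose that the restriction of $g$ to $\Sp$ is maximal at $(P,Q)=\Pi(x,w)$. The first-order term is nonpositive there by Step 2. By redistributing the weights, we may assume that $w_iw_j=0$ whenever $i\ne j$ and $x_i=x_j$. Then every nonzero vector in \eqref{eq:vectors} is the direction of a segment contained in $\Sp$ and centred at $(P,Q)$. For the first two families, this holds because $\Pi$ is affine in the pair $(x_i,w_i)$. For the last two, we have $w_i,w_j>0$ and $x_i\ne x_j$, and by \eqref{eq:R} the segments are obtained by varying $w_i$ and $w_j$. The second derivative of $g$ along each of these segments is nonpositive at the centre. Thus $\mathcal Gg(P,Q)\le0$.

\smallskip
\emph{Step 4: conclusion.} A densely defined operator on the continuous functions vanishing at infinity that satisfies the positive maximum principle has a solution to its martingale problem, from any starting point, in the one-point compactification \cite[Theorem 4.5.4]{EK}. We apply this to $\mathcal G$ on $\Sp$. The drift is linear and the covariance has quadratic growth, so cut-offs as in \eqref{eq:cut} exclude explosion \cite[Theorem 4.3.8]{EK}. Since $\mathcal G$ is a second-order differential operator, the solution is a continuous semimartingale with drift $(A\bP_t,A\bQ_t)\,dt$ and covariation $2\widehat K\,dt$.

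By the linearity of $A$ and by \eqref{eq:key}, each process $\bP_t-\tau\bQ_t$ is an $\LL$-diffusion. Finally, $m(AQ)=-(2\rho-1)m(Q)$, and by \eqref{eq:vectors} the entry of $\widehat K$ corresponding to $m$ is
$$
\sum_iw_i^2+2\sum_{i<j}w_iw_j=m^2 .
$$
Hence $m_t=\exp(\sqrt2B_t-2\rho t)$ for a standard Brownian motion $B$, and \eqref{eq:mom} follows.
\end{proof}

In particular, an $\LL$-diffusion exists from every point of $\HH$. We write $T_tf(P):=\ee_Pf(\bP_t)$.

\begin{cor}\label{cor:decay}
Let $q>0$, $k=\lceil q\rceil$, and define $p\in(1,\infty]$ by $1/p=k-q$. For each $f\in\CC_0^\infty$ there is a constant $C_f$ such that, for all $t\ge0$ and all $(P,Q)\in\Sp$ with $m(Q)=1$,
$$
\big\|\partial_\tau^k\,T_tf(P-\tau Q)\big\|_{L^p(\rr,d\tau)}\le C_f\,e^{-q(2\rho-q)t}.
$$
\end{cor}

\begin{proof}
Consider first $t=0$. The coefficient of $z^{N-1}$ in $P-\tau Q$ moves at unit speed, so $\tau\mapsto f(P-\tau Q)$ is supported in an interval of bounded length. By \eqref{eq:rank}, $Q$ is the characteristic polynomial of the compression of $X^\tau$ to $v^\perp$. Its roots thus lie between the extreme roots of $P-\tau Q$, and $Q$ is bounded whenever the line meets the support of $f$. Consequently each derivative in $\tau$ is bounded uniformly in $(P,Q)$, and the supremum $C_f$ of the left-hand side at $t=0$ is finite.

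For $t>0$, Lemma \ref{lem:uniq} and Proposition \ref{prop:coupling} give
$$
T_tf(P-\tau Q)=\ee\,h(m_t\tau),\qquad h(\tau):=f(\bP_t-\tau\bQ_t/m_t).
$$
The previous bounds apply to the random function $h$, and $m_t$ has all moments. We may therefore differentiate under the expectation. Minkowski's inequality and a change of variable yield
$$
\big\|\partial_\tau^k\,T_tf(P-\tau Q)\big\|_p\le\ee\big[m_t^{k-1/p}\|h^{(k)}\|_p\big]\le C_f\,\ee\,m_t^q .
$$
We conclude by \eqref{eq:mom}.
\end{proof}

\subsection{Identification of the spectrum}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=\lceil\rho\rceil$. By the fundamental theorem on symmetric polynomials, $\VV$ is the space of polynomials of total degree at most $k-1$ in the coefficients of $P$.

\smallskip
\emph{Step 1: the spectral subspace of $[0,\rho^2)$ is contained in $\VV$.} The measure $\mu$ has a smooth positive density $\omega$ on $\Omega$. Fix a point of $\Omega$, and a direction $Q=\sum_iw_iR_i$ at this point with all $w_i>0$ and $\sum_iw_i=1$. For $P$ in a small ball $O\subset\Omega$ around the point, the residues of $Q/P$ remain positive, so that $(P,Q)\in\Sp$. Take $\psi\in\CC_0^\infty(O)$ and set $f:=\omega^{-1}\partial_Q^k\psi$, where $\partial_Q$ is the derivative in the constant direction $Q$.

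We integrate by parts on each line parallel to $Q$, and use H\"older's inequality and Corollary \ref{cor:decay} with $q=\rho$. This gives
$$
\int f\,e^{t\LL}f\,d\mu=\int_O(\partial_Q^k\psi)\,T_tf\,dP\le Ce^{-\rho^2t},\qquad t\ge0 .
$$
The left-hand side is the Laplace transform of the spectral measure of $f$, which is therefore carried by $[\rho^2,\infty)$.

Let $F$ belong to the spectral subspace of $[0,\rho^2)$. It is orthogonal to all these functions $f$, so $\partial_Q^kF=0$ on $O$ in the sense of distributions. The admissible directions generate an open cone, so finitely many of the tensors $Q^{\otimes k}$ span all symmetric tensors of order $k$. Thus $D^kF=0$ near every point of $\Omega$. Since $\Omega$ is connected and has full measure, $F\in\VV$.

\smallskip
\emph{Step 2: the spectrum on $\VV$.} The coefficients of $P$ are bounded by a constant times $\prod_i(1+x_i^2)^{1/2}$. Since $W\le0$ and $k-1<\rho$, formula \eqref{eq:mu} shows that $(1+|P|)^{k-1}\in L^2(\mu)$. By \eqref{eq:Lcoef}, $\LL$ preserves $\VV$. For $F\in\VV$, dominated convergence gives $\chi_nF\to F$ and $\LL(\chi_nF)\to\LL F$ in $L^2(\mu)$, so $F$ lies in the domain.

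The monomial symmetric polynomials indexed by the partitions with $\kappa_1<\rho$ form a basis of $\VV$. Up to terms that lower the total degree in $x$, the operator $\LL$ equals
$$
\Big(\sum_ix_i^2\partial_i^2+\beta\sum_{i\ne j}\frac{x_i^2}{x_i-x_j}\partial_i\Big)-\big(2\rho-1+\beta(N-1)\big)\sum_ix_i\partial_i .
$$
The operator in the first bracket is the one defining the Jack polynomials. It is triangular in this basis for the dominance order, with diagonal entries $\sum_j\kappa_j(\kappa_j-1+\beta(N-j))$, see \cite{St}. Hence $-\LL$ is triangular on $\VV$ with diagonal entries $E(\kappa)$. This proves $(i)$. By Step 1, the spectrum on $\VV^\perp$ is contained in $[\rho^2,\infty)$.

\smallskip
\emph{Step 3: the half-line belongs to the spectrum.} We send one particle to infinity. Let $\mu'$ and $\LL'$ be the measure and the operator for $N-1$ particles with parameters $(\beta,\rho+\beta/2,c)$. Fix $\theta\in\rr$, a nonzero $\varphi\in\CC_0^\infty((1,2))$ and a nonzero symmetric $\eta\in\CC_0^\infty(\rr^{N-1})$. If $N=1$, take $\eta=1$ and $\LL'=0$. For $r$ large, the formula
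$$
f_r(x)=x_N^{\rho+i\theta}\,\varphi\Big(\frac{\log x_N}r\Big)\,\eta(x_1,\dots,x_{N-1}),\qquad x_1\le\dots\le x_N,
$$
with $f_r=0$ for $x_N\le1$, defines a smooth symmetric function with compact support. On this support, $\mu$ is proportional to $(1+O(1/x_N))\,x_N^{-2\rho-1}dx_N\,d\mu'$, and
$$
\LL=\LL'+(1+x_N^2)\partial_N^2-\big((2\rho-1)x_N+O(1)\big)\partial_N+\sum_{i<N}O(1/x_N)\,\partial_i .
$$
The operator $x^2\partial^2-(2\rho-1)x\partial$ multiplies $x^{\rho+i\theta}$ by $-(\rho^2+\theta^2)$, and the derivatives of $\varphi$ produce relative errors $O(1/r)$ in $L^2(\mu)$. Therefore
$$
\lim_{r\to\infty}\frac{\|(\LL+\rho^2+\theta^2)f_r\|_{L^2(\mu)}}{\|f_r\|_{L^2(\mu)}}=\frac{\|\LL'\eta\|_{L^2(\mu')}}{\|\eta\|_{L^2(\mu')}} .
$$
The right-hand side can be made arbitrarily small by \eqref{eq:cut}, so $[\rho^2,\infty)$ lies in the spectrum. As $\VV$ is finite-dimensional, $(ii)$ follows.

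\smallskip
\emph{Step 4: the gap.} If $\rho\le1$, then $\VV$ consists of the constants and the gap is $\rho^2$. If $\rho>1$, every nonzero term of $E(\kappa)$ is at least $2\rho-1$ when $\kappa_1<\rho$. The value $2\rho-1<\rho^2$ is attained at $\kappa=(1,0,\dots,0)$. This proves $(iii)$.
\end{proof}

\section{A weighted Poincar\'e inequality for the $\Sine$ process}
\label{sect:sine}

Take $\rho=1/2$, $c=0$ and $x_j=\cot(\theta_j/2)$. Theorem \ref{thm:main} then says that the circular $\beta$-ensemble, with density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$ on $(-\pi,\pi]^N$, satisfies
\begin{equation}\label{eq:circ}
\Var(f)\le4\,\ee\sum_{j=1}^N|1-e^{i\theta_j}|^2\,(\partial_{\theta_j}f)^2
\end{equation}
for every smooth symmetric $f$ on the torus. The weight is at most $\theta_j^2$, and $\theta\,\partial_\theta$ is invariant under dilations. The inequality therefore survives at the scale of the spacing between particles.

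We use the following known facts \cite{KS,VV,Na}. As $N\to\infty$, the point process $\xi_N=\sum_j\delta_{N\theta_j}$ converges in law, for the vague topology, to the $\Sine$ process. This process is simple and stationary, with intensity $1/(2\pi)$.

A cylinder function of a configuration $\xi$ is a function of the form
$$
F(\xi)=\Phi\big(\xi(g_1),\dots,\xi(g_n)\big),\qquad\xi(g):=\sum_{y\in\xi}g(y),
$$
where $g_1,\dots,g_n\in\CC_0^\infty(\rr)$ and $\Phi$ is smooth and bounded with bounded gradient. Its derivative with respect to the particle $y\in\xi$ is $\partial_yF=\sum_a(\partial_a\Phi)\,g_a'(y)$.

\begin{thm}\label{thm:sine}
Let $\beta>0$ and let $\xi$ be the $\Sine$ process. Every cylinder function satisfies
$$
\Var F(\xi)\le4\,\ee\sum_{y\in\xi}y^2\,(\partial_yF(\xi))^2 .
$$
For each $\beta>0$, the constant $4$ cannot be lowered.
\end{thm}

\begin{proof}
Set $G(\xi)=\sum_{y\in\xi}y^2(\partial_yF)^2$. For $N$ large, $F(\xi_N)$ is a smooth symmetric function on the torus, and \eqref{eq:circ} gives $\Var F(\xi_N)\le4\,\ee\, G(\xi_N)$. The function $F$ is bounded and vaguely continuous, so the variances converge. The function $G$ is vaguely continuous and $0\le G(\xi)\le\xi(g_0)$ for some nonnegative $g_0\in\CC_0^\infty(\rr)$. By rotation invariance, for $N$ large,
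$$
\ee\,\xi_N(g_0)=\frac1{2\pi}\int g_0=\ee\,\xi(g_0).
$$
Together with the convergence in law, this makes the variables $\xi_N(g_0)$ uniformly integrable. Hence $\ee\, G(\xi_N)\to\ee\, G(\xi)$, and the inequality follows.

For optimality, let $g\in\CC_0^\infty(\rr)$ be supported in a bounded interval $J$. Take $F_\varepsilon=\Phi(\xi(g(\cdot/\varepsilon)))$, where $\Phi$ is the identity on the range of $g$. Let $n_\varepsilon$ be the number of points in $\varepsilon J$. For a simple stationary process with finite intensity, Korolyuk's theorem \cite{DVJ} states that $\mathbb P(n_\varepsilon\ge1)=\ee\, n_\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$. Thus $\ee[n_\varepsilon1_{n_\varepsilon\ge2}]=o(\varepsilon)$, and
$$
\Var F_\varepsilon=\frac\varepsilon{2\pi}\int g^2\,dy+o(\varepsilon),\qquad
\ee\sum_{y\in\xi}y^2(\partial_yF_\varepsilon)^2=\frac\varepsilon{2\pi}\int y^2g'^2\,dy+o(\varepsilon).
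$$
Any admissible constant $C$ therefore satisfies Hardy's inequality $\int g^2\le C\int y^2g'^2$, whose best constant is $4$.
\end{proof}

\section{Weighted Poincar\'e inequalities for matrix Cauchy distributions}
\label{sect:mat}

Let $\mathbb M$ be the space of $N\times N$ real symmetric matrices if $\beta=1$, and of Hermitian matrices if $\beta=2$. We equip it with the scalar product $\tr(XY)$ and with the probability measure
$$
\nu(dX)=\frac1{Z'}\det(I+X^2)^{-\gamma}\,e^{c\tr\arctan X}\,dX,\qquad\gamma=\rho+\frac12+\frac{\beta(N-1)}2 .
$$
By Weyl's integration formula, the eigenvalues have law $\mu$. Functions of the eigenvectors do not alter the optimal constant.

\begin{thm}\label{thm:mat}
Let $\beta\in\{1,2\}$, $N\ge1$, $\rho>0$ and $c\in\rr$. Then $\Lambda(\rho)$ is the best constant $\lambda$ such that, for all $f\in\CC_0^\infty(\mathbb M)$,
$$
\lambda\Var_\nu(f)\le\int\tr\big((I+X^2)(\nabla f)^2\big)\,d\nu .
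$$
\end{thm}

\begin{proof}
For functions of the eigenvalues the inequality is \eqref{eq:wp}, so $\lambda\le\Lambda(\rho)$ by Theorem \ref{thm:main}.

For the converse, let $Y$ run over a real orthonormal basis of the space of all real, respectively complex, $N\times N$ matrices. Consider the linear vector fields $V_Y(X)=(YX+XY^*)/2$. Then
$$
\tr\big((I+X^2)(\nabla f)^2\big)=|\nabla f|^2+\sum_Y(V_Yf)^2 .
$$
The divergence of $V_Y$ is a constant multiple of $\operatorname{Re}\tr Y$, and $\sum_Y(\operatorname{Re}\tr Y)V_Y(X)=X$. The density of $\nu$ contributes the drift $cI-2\gamma X$. The generator of the Dirichlet form is therefore
$$
\widetilde\LL=\Delta+\sum_YV_Y^2+(cI-\gamma'X)\cdot\nabla
$$
for some constant $\gamma'$. The associated Stratonovich equation has affine coefficients. Its unique solution has the form $X_t=g_tX_0g_t^*+S_t$, where the random matrices $g_t$ and $S_t$ do not depend on $X_0$.

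For a unit vector $v$, the initial condition $X_0+\tau vv^*$ thus leads to $X_t+\tau Q_t$, where $Q_t=g_tvv^*g_t^*$ has rank one. Let $m_t=\tr Q_t$. On functions of the eigenvalues $\widetilde\LL$ coincides with $\LL$, so $\widetilde\LL\tr X=Nc-(2\rho-1)\tr X$. Hence $m_t$ has drift $-(2\rho-1)m_t\,dt$. Its quadratic variation is $2\tr(Q_t^2)\,dt=2m_t^2\,dt$, so \eqref{eq:mom} holds.

We now repeat the proof of Corollary \ref{cor:decay} with $q=\min(\rho,1)$, $k=1$ and $1/p=1-q$. It gives
$$
\big\|\partial_\tau\,(e^{t\widetilde\LL}f)(X+\tau vv^*)\big\|_{L^p(\rr,d\tau)}\le C_f\,e^{-\Lambda(\rho)t}.
$$
As in Step 1 of the proof of Theorem \ref{thm:main}, any function in the spectral subspace of $[0,\Lambda(\rho))$ has zero distributional derivative in all the directions $vv^*$. These directions span $\mathbb M$, so the function is constant.
\end{proof}

We end with two remarks. First, the inequality of Theorem \ref{thm:main} passes to two classical limits. With $c=0$, $x_i=y_i/\sqrt{2\rho}$ and $\rho\to\infty$, it becomes the Poincar\'e inequality of \cite{CL} for the Hermite $\beta$-ensemble. With $x_i=\cot(y_i/c)$ and $c\to\infty$, the law of $y$ converges to the Laguerre $\beta$-ensemble, whose density on $(0,\infty)^N$ is proportional to $\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{2\rho-1}e^{-y_i}$. For symmetric $f\in\CC_0^\infty((0,\infty)^N)$, we obtain
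$$
\Lambda(\rho)\Var(f)\le\ee\sum_iy_i^2(\partial_if)^2 .
$$

Second, Theorem \ref{thm:main} gives the spectrum as a set, together with the multiplicities below $\rho^2$. We have not determined the spectral type or the multiplicity on the half-line $[\rho^2,\infty)$.

\end{document}
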